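# The critical moment for root-n estimation of expectations under conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ and $Z$ be conditionally independent given $X$. Müller, Schick and Wefelmeyer (2011) used this information to estimate $E[f(X,Y,Z)]$ efficiently for bounded $f$. We treat integrands with infinite variance and determine which moment is needed. Suppose that $X$ has a density on $[0,1]^d$ that is bounded and bounded away from zero, that the two conditional laws are Hölder of known order $s>d/2$ in total variation, and that the efficient influence function is square-integrable. Then the critical order of the moment is $p^*=8s/(6s-d)$. For $s\le2$ this is a moment of an envelope $F(Y,Z)$ of $f$; for general $s$ it is taken uniformly over products of the conditional laws. A truncated estimator is efficient above $p^*$ and root-$n$ consistent at $p^*$. For each order below $p^*$ there is an integrand for which no estimator is root-$n$ consistent throughout the model. Under the distributional assumptions of Müller, Schick and Wefelmeyer, the critical order is $16/11$.

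**Keywords:** heavy tails, cross-fitting, von Mises statistic, efficient influence function, lower bound

**AMS Subject Classifications:** Primary: 62G05; Secondary: 62G20

## 1. Introduction

Let $W_1,\dots,W_n$ be independent copies of $W$, and consider estimating $E[f(W)]$. If $f(W)$ has only a moment of order $p\in(1,2)$, the empirical estimator has error $O_P(n^{1/p-1})$. Without further information this order cannot be improved uniformly; see Devroye, Lerasle, Lugosi and Oliveira (2016).

Independence changes this. If $W$ has two independent components, the von Mises statistic averages $f$ over $n^2$ pairs. For such statistics, a moment of order $4/3$ and square-integrable projections give a central limit theorem at the rate $n^{-1/2}$; see Giné and Zinn (1992) and Koroljuk and Borovskich (1994).

We ask how much of this gain remains when the independence is only conditional. Let $W=(X,Y,Z)$, and let $Y$ and $Z$ be independent given $X=x$, with laws $Q_x$ and $R_x$. For integrable $f$ write

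$$Rf(X,Y)=E(f(W)|X,Y),\quad Qf(X,Z)=E(f(W)|X,Z),\quad RQf(X)=E(f(W)|X),$$

and set

$$\Pi f=Rf+Qf-RQf,\qquad \mathbb Lf=\frac1n\sum_{i=1}^n\Pi f(W_i).$$

Müller, Schick and Wefelmeyer (2011), cited below as MSW, prove in their Theorem 2.1 that a kernel plug-in estimator $\mathbb T$ satisfies

$$\mathbb T=\mathbb Lf+o_P(n^{-1/2}).\tag{1.1}$$

It is therefore efficient. Their variables are real, and $(X,Y)$ and $(X,Z)$ have twice continuously differentiable densities. Their $f$ is bounded and satisfies four continuity and bias conditions. For bounded $f$ the empirical estimator already has the rate $n^{-1/2}$, so the gain is in the variance. But $\Pi f$ can be square-integrable when $f$ is not, and then (1.1) improves the rate.

Our main results are Theorems 2.1 and 3.1. Let $X$ have a density on $[0,1]^d$ that is bounded and bounded away from zero, and let $Q_x$ and $R_x$ be Hölder of order $s$ in total variation. Define

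$$N(s)=\max\{n,\;n^{4s/(2s+d)}\},\qquad p^*(s)=\begin{cases}8s/(6s-d),& s>d/2,\\ 2,& s\le d/2,\end{cases}$$

so that $N(s)^{1-1/p^*(s)}=n^{1/2}$. Under either of the moment conditions (M1) and (M2) of Section 2, with $1<p\le2$, an estimator can approximate $\mathbb Lf$ to the order $N(s)^{1/p-1}$. No smaller order can be guaranteed.

For $s>d/2$ it follows that (1.1) is attainable if $p>p^*(s)$. If $p<p^*(s)$, there are integrands for which even root-$n$ consistency is impossible, although $\Pi f$ is square-integrable.

*Table 1. Effective sample size and critical moment.*

| $s/d$ | $\le1/2$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| $N(s)$ | $n$ | $n^{4/3}$ | $n^{8/5}$ | $n^{16/9}$ | $n^2$ |
| $p^*(s)$ | $2$ | $8/5$ | $16/11$ | $32/23$ | $4/3$ |

The distributions considered by MSW correspond to $d=1$ and $s=2$. For them, and with a different estimator, all conditions on $f$ can be replaced by

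$$|f(x,y,z)|\le F(y,z),\qquad E[F^p(Y,Z)]<\infty\quad\text{for some }p>16/11.$$

The number $16/11$ cannot be lowered within their class of distributions. Without an envelope, $E|f(W)|^p<\infty$ with $p>8/5$ suffices. Our upper bounds need no continuity of $f$ or of the density of $X$, and no densities for $Y$ and $Z$.

The closest later work concerns bilinear functionals such as the expected conditional covariance. Newey and Robins (2018) and McClean, Balakrishnan, Kennedy and Wasserman (2024) obtain efficient estimators for average smoothness above $d/4$, the threshold of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Escanciano and Gazzei (2026) debias general functionals of conditional distributions, and Phung and Shpitser (2026) describe the influence functions in general Markov models. That work is set in a finite-variance framework. Heavy-tailed U-statistics are treated by Joly and Lugosi (2016), without a conditioning variable. We are not aware of an earlier trade-off between moments and smoothness for the present problem.

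Several of our tools are borrowed. Fitting two undersmoothed nuisance estimators on separate subsamples is the device of Newey and Robins (2018), and truncation is standard for heavy tails. The lower bound uses bumps with random signs, as in Birgé and Massart (1995) and Robins et al. (2009). It superposes infinitely many scales to obtain a single unfavorable distribution, as in Ritov and Bickel (1990); see also Sutherland (2026) for conditional independence testing. Lemma 5.2 starts from the local comparability of nonnegative Hölder functions of order at most two, which is used for densities by Patschkowski and Rohde (2016).

Section 2 gives the estimator and its expansion. Section 3 treats efficiency and proves the lower bound. Section 4 discusses the scope of the results. Section 5 contains two lemmas and the proofs for Section 2.

## 2. Stochastic expansion of the truncated estimator

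The variables $Y$ and $Z$ take values in arbitrary measurable spaces, and

$$P(dx,dy,dz)=m(x)\,dx\,Q_x(dy)R_x(dz).$$

Let $H(s,L)$ be the set of functions on $[0,1]^d$ whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. We assume the following for some finite $L$, which need not be known.

**(D)** The density $m$ lives on $[0,1]^d$ and satisfies $1/L\le m\le L$ there.

**(S)** For every measurable $g$ with $|g|\le1$, the functions $x\mapsto\int g\,dQ_x$ and $x\mapsto\int g\,dR_x$ belong to $H(s,L)$.

We use one of two moment conditions.

**(M1)** We have $s\le2$ and $|f(x,y,z)|\le F(y,z)$ with $E[F^p(Y,Z)]<\infty$.

**(M2)** There is an integrable function $K$ on $[0,1]^d$ such that $\iint|f(x,y,z)|^pQ_u(dy)R_v(dz)\le K(x)$ for all $x,u,v$.

If $f$ does not depend on $x$, the moment in (M1) is simply $E|f(W)|^p$. If $Q_u\le LQ_v$ and $R_u\le LR_v$ for all $u,v$, then (M2) is equivalent to $E|f(W)|^p<\infty$.

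To define the estimator, split $\{1,\dots,n\}$ into parts $I_0,I_1,I_2$ whose sizes differ by at most one. Subscripts of parts are read modulo 3. Let $1/h$ be an integer, and divide $[0,1]^d$ into cubic cells of side $h$. Let $\phi$ be the vector of monomials of degree at most $\lceil s\rceil-1$. For a cell $D$ with lower corner $x_D$ put $\phi_D(x)=\phi((x-x_D)/h)\mathbf 1[x\in D]$. The least squares weights are

$$w_j(x)=\phi_D(x)^\top\Big(\sum_{j'\in I_a}\phi_D(X_{j'})\phi_D(X_{j'})^\top\Big)^{-1}\phi_D(X_j),\qquad x\in D,\ j\in I_a.$$

They are set to zero if the matrix is singular. With $\delta_y$ the point mass at $y$, define for $i\in I_a$

$$\hat Q_i=\sum_{j\in I_{a+1}}w_j(X_i)\delta_{Y_j},\qquad \hat R_i=\sum_{k\in I_{a+2}}w_k(X_i)\delta_{Z_k}.$$

For a bounded measurable function $g$ let $\mathbb T(g,h)=n^{-1}\sum_{i=1}^nT_i$, where

$$T_i=\int g(X_i,Y_i,z)\hat R_i(dz)+\int g(X_i,y,Z_i)\hat Q_i(dy)-\iint g(X_i,y,z)\hat Q_i(dy)\hat R_i(dz).$$

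We apply this to $f_M=f\mathbf 1[|f|\le M]$.

**Theorem 2.1:** *Assume (D) and (S) with $s>d/2$, and assume (M1) or (M2) with $1<p\le2$. Let $N=N(s)$, $h\asymp n^{-2/(2s+d)}$ and $M=M_n\ge1$. Then $\mathbb T=\mathbb T(f_M,h)$ satisfies*

$$\mathbb T=\mathbb Lf+O_P(M^{1-p}+M/N).\tag{2.1}$$

*(a) For $M=N^{1/p}$ the remainder is $O_P(N^{1/p-1})$. This is $O_P(n^{-1/2})$ if $p=p^*(s)$.*

*(b) If $p>p^*(s)$ and $M=N/(n^{1/2}\log n)$, then (1.1) holds. If in addition $\Pi f$ is square-integrable, then $n^{1/2}(\mathbb T-E[f(W)])$ is asymptotically normal with mean zero and variance $\operatorname{Var}\Pi f(W)$, and $n^{-1}\sum_i(T_i-\mathbb T)^2$ is consistent for this variance.*

**Remark 1:** The distributional assumptions of MSW imply (D) and (S) with $d=1$ and $s=2$. Rescale the support of $X$ to $[0,1]$, and let $\chi$ be the density of $(X,Y)$. They assume that $m$ is positive, that $\chi$ is twice continuously differentiable with Hessian $\ddot\chi$, and that for some $\eta>1$

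$$\sup_x\int(1+|y|)^\eta\big(\chi(x,y)+\|\ddot\chi(x,y)\|^2\big)\,dy<\infty.\tag{2.2}$$

They assume the same for $(X,Z)$. By the Cauchy–Schwarz inequality, $\int|\partial_x^2\chi(x,y)|\,dy$ is bounded in $x$. Consider the identity

$$\chi(x,y)=\chi(0,y)+x\,\partial_x\chi(0,y)+\int_0^x(x-u)\,\partial_x^2\chi(u,y)\,du.$$

At $x=1$ it shows that $\partial_x\chi(0,\cdot)$ is integrable. Integrating it against $g$ then shows that the functions $x\mapsto\int g(y)\chi(x,y)\,dy$ with $|g|\le1$ lie in one Hölder ball of order 2. One of them is $m$, which is therefore bounded and bounded away from zero. Dividing by $m$ gives (S).

A smaller moment suffices if smoothness is measured in a stronger norm. For $1\le\gamma<\infty$, with conjugate exponent $\gamma'$, consider the following condition. It implies (S).

**(S$_\gamma$)** There are probability measures $\mu$ and $\nu$ with $Q_x\le L\mu$ and $R_x\le L\nu$ for all $x$. The function $x\mapsto\int g\,dQ_x$ belongs to $H(s,L)$ for every bounded $g$ in the unit ball of $L_{\gamma'}(\mu)$. The same holds for $R_x$ and $\nu$.

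To use this condition, we let the bandwidth depend on the size of $|f|$. Put $N=N(\gamma s)$ and $J=\lceil p^{-1}\log_2N\rceil$. Define

$$S_0=\{|f|\le1\},\qquad S_l=\{2^{l-1}<|f|\le2^l\},\quad l\ge1,$$

$$1/h_l=\Big\lceil \big(n^{2/(4s+d)}\big)^{1-l/J}\big(n^{2/(2\gamma s+d)}\big)^{l/J}\Big\rceil,\qquad l=0,\dots,J.$$

Write $\lambda$ for the measure $dx\,\mu(dy)\nu(dz)$.

**Theorem 2.2:** *Assume (D) and (S$_\gamma$) with $1<\gamma<\infty$, $s>d/4$ and $\gamma s>d/2$. Let $f\in L_p(\lambda)$ with $p^*(\gamma s)<p\le2$, and let $\int|f|\,d\mu$ and $\int|f|\,d\nu$ belong to $L_2(\lambda)$. Then $\mathbb T=\sum_{l=0}^J\mathbb T(f\mathbf 1_{S_l},h_l)$ satisfies (1.1).*

**Remark 2:** For $\gamma=2$ the critical order is $16s/(12s-d)$. It equals 2 at $s=d/4$ and tends to $4/3$ as $s\to\infty$, so it connects the two classical thresholds mentioned in the Introduction. If the conditional densities with respect to $\mu$ and $\nu$ belong to $H(s,L)$ as functions of $x$, for every $y$ and $z$, then (S$_\gamma$) holds for all $\gamma$. In that case Theorem 2.2 applies with every $s>d/4$ and every $p\in(4/3,2]$.

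For real $X$ we also have a result that asks only for a moment of $f$ itself.

**Proposition 2.3:** *Assume (D) and (S) with $d=1$ and $1<s\le2$. Let $E|f(W)|^p<\infty$ with $4s/(3s-1)<p\le2$. Then $\mathbb T(f_M,h)$ satisfies (1.1) for $h\asymp n^{-2/(s+1)}$ and $M=h^{-s/p}$.*

**Example 2.4** Assume (D) and (S) with $d=1$ and $s=2$. Let $Y$ and $Z$ take values in $\mathbb R^k$ and have uniformly bounded conditional densities. Take $f(x,y,z)=|y-z|^{-a}$ with $0<a<k$. Then $\Pi f$ is bounded, and (M2) holds for $p<k/a$. Theorem 2.1(b) applies if $a<11k/16$.

This includes the inverse square distance in $\mathbb R^3$. If the density of $Y-Z$ is positive at zero, then $P(f(W)>t)\sim ct^{-3/2}$ in that case. The empirical estimator has rate $n^{-1/3}$ and a stable limit, while $\mathbb T$ has rate $n^{-1/2}$ and a normal limit.

## 3. Efficiency and optimality of the moment condition

For efficiency we use the local model of MSW, Section 3,

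$$dP_n=\big(1+n^{-1/2}a(x,y)\big)\big(1+n^{-1/2}b(x,z)\big)\,dP.$$

Here $a$ and $b$ are bounded, $E[a(X,Y)]=0$ and $E(b(X,Z)|X)=0$. This model is locally asymptotically normal with score $a+b$. Since the perturbations are bounded, integrability of $f$ is enough for

$$n^{1/2}\Big(\int f\,dP_n-\int f\,dP\Big)\to\int f\,(a+b)\,dP=\int\Pi f\,(a+b)\,dP.$$

Suppose $\Pi f$ is square-integrable. Then so are its conditional expectations $Rf$ and $Qf$. The function

$$\Pi f-E[f(W)]=(Rf-E[f(W)])+(Qf-RQf)$$

lies in the closure of the scores and is thus the canonical gradient. By the convolution theorem, an estimator is regular and efficient if and only if it is asymptotically linear with the canonical gradient as influence function; see Bickel, Klaassen, Ritov and Wellner (1998, Section 3.3). Hence (1.1) implies efficiency even when $f(W)$ has infinite variance.

The smoothness assumptions do not lower this bound. Perturb $m$ by bounded scores, $Q_x$ by scores $w(x)(g(y)-\int g\,dQ_x)$ with $w$ a polynomial and $g$ bounded, and $R_x$ likewise. These perturbations preserve (D), (S) and (S$_\gamma$) up to the value of $L$, and their scores span a dense subspace of the same tangent space.

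The next theorem shows that the order in Theorem 2.1(a) is best possible. The unfavorable distribution does not depend on $n$.

**Theorem 3.1:** *Let $s>0$, $1\le\gamma<\infty$, $1<p\le2$ and $N=N(\gamma s)$. Let $0<\varrho_n=o(N^{1/p-1})$. There are a function $f(y,z)\ge0$ on $\mathbb R^2$ and a family $\mathcal P$ of distributions, with $Y$ and $Z$ conditionally independent given $X$, that have the following properties.*

*(a) All members satisfy (D) and (S$_\gamma$) with the same $L$ and $\mu=\nu$, and $f\in L_p(\lambda)$. In particular (M2) holds, and so does (M1) if $s\le2$.*

*(b) If $p\ge4/3$, then $\int f\,d\mu$ and $\int f\,d\nu$ belong to $L_2(\lambda)$, so $\Pi f$ is square-integrable under every member.*

*(c) If $d=1$ and $s=2$, all members satisfy the distributional assumptions of MSW stated in Remark 1.*

*(d) For every sequence of estimators $\hat\vartheta_n$ there is a $P\in\mathcal P$ under which $\hat\vartheta_n-\mathbb Lf$ is not $O_P(\varrho_n)$.*

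**Proof:** *The family.* For sample sizes $n_1<n_2<\cdots$, let $N_j$ be the value of $N$ at $n_j$, and put

$$\alpha_j=4^{-j}N_j^{-1/2},\qquad 1/h_j=\lfloor N_j^{1/(2\gamma s)}\rfloor,\qquad M_j=N_j^{1/p},$$

$$\theta_j=M_j\alpha_j^2=16^{-j}N_j^{1/p-1}.$$

Since $N=o(n^2)$ and $\varrho_n=o(N^{1/p-1})$, we can choose the $n_j$ so that

$$n_j\alpha_j\ge j,\qquad \theta_j\ge j\varrho_{n_j}.\tag{3.1}$$

Let $\varphi$ be infinitely differentiable with compact support in $(0,1)^d$, and let $|\varphi|\le1/2$, $\int\varphi=0$ and $\kappa=\int\varphi^2>0$. At level $j$ choose a sign $\omega_j$, and a sign $\tau_{jD}$ for each cell $D$ of side $h_j$. Set

$$\xi_j(x)=\sum_D\tau_{jD}\,\varphi((x-x_D)/h_j).$$

Let $\psi$ be an infinitely differentiable density with compact support in $(0,1)$, and let $\alpha_0=1-2\sum_{j\ge1}\alpha_j\ge1/3$. Take $X$ uniform. Give $Q_x$ the density

$$\alpha_0\psi(y)+\sum_{j\ge1}\alpha_j\big[(1+\xi_j(x))\psi(y-j)+(1-\xi_j(x))\psi(y+j)\big].$$

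Define $R_x$ in the same way with $\omega_j\xi_j$ in place of $\xi_j$, and $\mu=\nu$ with $0$ in place of $\xi_j$. The family $\mathcal P$ is obtained by varying all signs. The integrand is

$$f=\sum_{j\ge1}f_j,\qquad f_j(y,z)=M_j\mathbf 1[j<y<j+1,\ j<z<j+1].$$

*Properties (a)–(c).* We have $Q_x,R_x\le\frac32\mu$. For $g$ in the unit ball of $L_{\gamma'}(\mu)$, Hölder's inequality gives

$$\int g\,dQ_x=\int g\,d\mu+\sum_jc_j\xi_j(x),\qquad |c_j|\le(2\alpha_j)^{1/\gamma}.$$

The Hölder norm of order $s$ of $\xi_j$ is at most $Ch_j^{-s}\le CN_j^{1/(2\gamma)}$. The norm of the $j$th term is therefore at most $C4^{-j/\gamma}$. The same holds for $R_x$, which proves (S$_\gamma$). Moreover,

$$\iint f^p\,d\mu\,d\mu=\sum_j16^{-j},\qquad \int\Big(\int f\,d\mu\Big)^2d\mu=\sum_jM_j^2\alpha_j^3=\sum_j64^{-j}N_j^{2/p-3/2}.$$

This proves (a) and (b). If $d=1$ and $s=2$, the $j$th term of the density and its derivatives up to order two are bounded by $C4^{-j}$. They vanish unless $|y|\le j+1$. So the density is twice continuously differentiable and satisfies (2.2), which proves (c).

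*The sign $\omega_j$ cannot be learned from $n_j$ observations.* Let all signs be independent and uniform. Fix $j$, take $n=n_j$, and condition on the signs at all other levels. Call $Y_i$ or $Z_i$ a hit if it lies in $(j,j+1)\cup(-j,-j+1)$. Given the covariates, hits occur independently with probability $2\alpha_j$, whatever the signs.

Let $E_j$ be the event that $Y_i$ and $Z_k$ are hits for some $i$ and $k$, possibly equal, with $X_i$ and $X_k$ in the same cell of side $h_j$. We have $n\le N_j$. Also $n^2h_j^d\le2^dN_j$, because $n^2\le N_j^{1+d/(2\gamma s)}$. Hence

$$P(E_j)\le4\alpha_j^2(n+n^2h_j^d)\le C16^{-j}.$$

Average the density of the sample over the signs $\tau_{jD}$. The result is a factor free of $\omega_j$, times the product over the cells $D$ of

$$\frac12\sum_{\tau=\pm1}\ \prod_{i:\,X_i\in D,\ Y_i\text{ hit}}\big(1+\tau\varphi_i\operatorname{sign}Y_i\big)\prod_{k:\,X_k\in D,\ Z_k\text{ hit}}\big(1+\omega_j\tau\varphi_k\operatorname{sign}Z_k\big),$$

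where $\varphi_i=\varphi((X_i-x_D)/h_j)$. Outside $E_j$, one of the two inner products is empty in each cell, and then the expression does not depend on $\omega_j$. So the averaged densities for $\omega_j=1$ and $\omega_j=-1$ agree outside $E_j$. Any guess of $\omega_j$ based on the sample and the signs at other levels is therefore wrong with probability at least $(1-C16^{-j})/2$.

*Proof of (d).* The variable $\mathbb L(f-f_j)$ is a function of the sample and the signs at other levels. We may thus guess $\omega_j$ by the sign of

$$\hat\vartheta_n-\mathbb L(f-f_j)-\theta_j=(\hat\vartheta_n-\mathbb Lf)+\big(\mathbb Lf_j-\theta_j(1+\kappa\omega_j)\big)+\kappa\omega_j\theta_j.$$

Given all signs, $\mathbb Lf_j$ has mean $\theta_j(1+\kappa\omega_j)$. By (3.1), its variance is at most

$$CM_j^2\alpha_j^3/n_j=C\theta_j^2/(n_j\alpha_j)\le C\theta_j^2/j.$$

The guess is correct if the first two terms on the right are both smaller than $\kappa\theta_j/2$ in absolute value. For fixed signs put

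$$\pi_j=P\big(|\hat\vartheta_{n_j}-\mathbb Lf|\ge\kappa\theta_j/2\big).$$

By Chebyshev's inequality and the previous step, the average of $\pi_j$ over the signs is at least $1/2-o(1)$. By Fatou's lemma applied to $1-\pi_j$, the average of $\limsup_j\pi_j$ is at least $1/2$. Hence $\limsup_j\pi_j\ge1/2$ for some fixed choice of signs. Since $\theta_j/\varrho_{n_j}\to\infty$, this proves (d). ∎

**Corollary 3.2:** *Let $s>0$, $1\le\gamma<\infty$ and $1<p<p^*(\gamma s)$. There are $f$ and $\mathcal P$ with properties (a) and (c) and the conclusion of (b), such that no estimator of $E[f(W)]$ is root-$n$ consistent at every member of $\mathcal P$.*

**Proof:** Since $p^*(\gamma s)>4/3$, we may increase $p$ and assume $p\ge4/3$. Apply Theorem 3.1 with $\varrho_n=n^{-1/2}$. By (b), $\mathbb Lf-E[f(W)]=O_P(n^{-1/2})$, so a root-$n$ consistent estimator would contradict (d). ∎

The case $\gamma=1$ shows that the exponent in Theorem 2.1 is sharp, and by (c) that $16/11$ is sharp for the distributions of MSW. The case $\gamma>1$ does the same for Theorem 2.2.

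For $s\le d/2$, the empirical estimator differs from $\mathbb Lf$ by an average of independent centered variables in $L_p$. This difference is $O_P(n^{1/p-1})$ by von Bahr and Esseen (1965). Since $N(s)=n$ in this range, Theorem 3.1 shows that this order is optimal under (S).

## 4. Discussion

The value of $N(s)$ has a simple interpretation. Under (S), a conditional probability of size $h^s$ can change by a constant factor over a distance $h$. A product of two such events has probability $h^{2s}$. To learn it, one needs pairs $(Y_i,Z_k)$ whose covariates are within distance $h$, and there are about $n^2h^d$ of them. The balance $n^2h^d=h^{-2s}$ gives $n^{4s/(2s+d)}$ usable pairs. These outnumber the $n$ observed pairs exactly when $s>d/2$.

The lower bounds concern the worst integrand with a given moment. A particular $f$, such as the one in Example 2.4, may need less. The estimators use $s$, although any lower bound for it that exceeds $d/2$ can be substituted in Theorem 2.1, with the corresponding value of $p^*$. The estimator in Theorem 2.1(b) does not use $p$. We make no claim about the plug-in estimator of MSW for unbounded $f$.

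Three cases remain open. At $p=p^*(s)$ we prove root-$n$ consistency but not efficiency. For $s>2$ we reach $p^*(s)$ only under (M2). Finally, for the distributions of MSW and arbitrary $f\in L_p(P)$ with no envelope, our results place the critical order between $16/11$ and $8/5$.

## 5. Proofs of the results in Section 2

Constants $c$ and $C$ do not depend on $n$, $h$, $M$ or the level $l$. We write $n_h=nh^d$, and $E_X$ for expectation given $X_1,\dots,X_n$. For $i\in I_a$, the index $j$ runs through $I_{a+1}$ and $k$ through $I_{a+2}$. We write $w_{ij}=w_j(X_i)$, and $j\sim i$ if $X_j$ and $X_i$ lie in the same cell. Define the measures

$$A_i=\sum_jw_{ij}Q_{X_j}-Q_{X_i},\qquad B_i=\sum_kw_{ik}R_{X_k}-R_{X_i},$$

$$\bar Q_i=Q_{X_i}+\frac1{n_h}\sum_{j\sim i}Q_{X_j},\qquad \bar R_i=R_{X_i}+\frac1{n_h}\sum_{k\sim i}R_{X_k}.$$

For a bounded function $g$ and signed measures $A$ and $B$, put $[A,B]_i=\iint g(X_i,y,z)A(dy)B(dz)$ and

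$$U_i=\int[\delta_y,B_i]_i^2\,\bar Q_i(dy)+\int[A_i,\delta_z]_i^2\,\bar R_i(dz),\qquad V_i=\iint g^2(X_i,y,z)\,\bar Q_i(dy)\bar R_i(dz).$$

**Lemma 5.1:** *Assume (D) and (S). There is an event $\Omega_h$, determined by the covariates, with $P(\Omega_h^c)\le Ch^{-d}e^{-cn_h}$, on which the following hold.*

*(i) The masses of $\bar Q_i$ and $\bar R_i$ are at most $C$, and $|A_i|\le C\bar Q_i$, $|B_i|\le C\bar R_i$.*

*(ii) For $u\in H(s,L)$ we have $|\sum_jw_{ij}u(X_j)-u(X_i)|\le Ch^s$, and likewise with $k$. In particular $|A_i|$ and $|B_i|$ have mass at most $Ch^s$.*

*(iii) For every bounded $g$ and every $I\subset\{1,\dots,n\}$,*

$$E_X\Big(\sum_{i\in I}\big(T_i-\Pi g(W_i)+[A_i,B_i]_i\big)\Big)^2\le C\sum_{i\in I}(U_i+V_i/n_h).$$

**Proof of Lemma 5.1:** Consider the matrices $(|I_a|h^d)^{-1}\sum_{j\in I_a}\phi_D(X_j)\phi_D(X_j)^\top$. By (D), their means lie between $1/L$ and $L$ times the positive definite matrix $\int_{[0,1]^d}\phi\phi^\top$. Apply Bernstein's inequality to each entry and take a union bound over cells and parts. Outside an event of the stated probability, all eigenvalues lie in $[c,C]$. This defines $\Omega_h$.

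On $\Omega_h$, each cell contains at most $Cn_h$ covariates, and $|w_{ij}|\le Cn_h^{-1}\mathbf 1[j\sim i]$. This gives (i). The weights reproduce polynomials of degree $\lceil s\rceil-1$, so a Taylor expansion at $X_i$ gives (ii).

For (iii) it suffices to treat $I$ contained in one part. Put $\varepsilon_i=\delta_{Y_i}-Q_{X_i}$ and $\eta_i=\delta_{Z_i}-R_{X_i}$. Given the covariates, these random measures are independent and centered. Bilinearity gives

$$T_i-\Pi g(W_i)=[\varepsilon_i,\hat R_i-R_{X_i}]_i+[\hat Q_i-Q_{X_i},\eta_i]_i-[\hat Q_i-Q_{X_i},\hat R_i-R_{X_i}]_i.$$

Insert $\hat Q_i-Q_{X_i}=A_i+\sum_jw_{ij}\varepsilon_j$ and $\hat R_i-R_{X_i}=B_i+\sum_kw_{ik}\eta_k$. Up to signs, the sum in (iii) then consists of

$$\Sigma_1=\sum_{i\in I}[\varepsilon_i,B_i]_i,\qquad \Sigma_2=\sum_j\sum_{i\in I}w_{ij}[\varepsilon_j,B_i]_i,$$

$$\Sigma_3=\sum_{i\in I}\sum_kw_{ik}[\varepsilon_i,\eta_k]_i,\qquad \Sigma_4=\sum_{j,k}\sum_{i\in I}w_{ij}w_{ik}[\varepsilon_j,\eta_k]_i,$$

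together with the three terms obtained from $\Sigma_1,\Sigma_2,\Sigma_3$ by exchanging the roles of $Y$ and $Z$.

The summands indexed by $i$, $j$, $(i,k)$ and $(j,k)$, respectively, are conditionally centered and uncorrelated. Centering in either variable does not increase a second moment. Thus $E_X\Sigma_1^2\le\sum_{i\in I}U_i$ and

$$E_X\Sigma_3^2\le\frac C{n_h^2}\sum_{i\in I}\sum_{k\sim i}\iint g^2(X_i,\cdot,\cdot)\,dQ_{X_i}dR_{X_k}\le\frac C{n_h}\sum_{i\in I}V_i.$$

For $\Sigma_2$ and $\Sigma_4$, apply the Cauchy–Schwarz inequality to the inner sums. Since $\sum_iw_{ij}^2\le C/n_h$ and $\sum_iw_{ij}^2w_{ik}^2\le C/n_h^3$, we obtain

$$E_X\Sigma_2^2\le\frac C{n_h}\sum_{i\in I}\sum_{j\sim i}\int[\delta_y,B_i]_i^2\,Q_{X_j}(dy)\le C\sum_{i\in I}U_i,$$

$$E_X\Sigma_4^2\le\frac C{n_h^3}\sum_{i\in I}\sum_{j,k\sim i}\iint g^2(X_i,\cdot,\cdot)\,dQ_{X_j}dR_{X_k}\le\frac C{n_h}\sum_{i\in I}V_i.$$

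This proves (iii). ∎

Let $\beta$, $U$ and $V$ be the maxima over $i$ of the expectations of $\mathbf 1_{\Omega_h}|[A_i,B_i]_i|$, $\mathbf 1_{\Omega_h}U_i$ and $\mathbf 1_{\Omega_h}V_i$. Part (iii) gives

$$E\big[\mathbf 1_{\Omega_h}|\mathbb T(g,h)-\mathbb Lg|\big]\le\beta+C\Big(\frac Un+\frac V{n^2h^d}\Big)^{1/2}.\tag{5.1}$$

By (i), (ii) and the Cauchy–Schwarz inequality, $[\delta_y,B_i]_i^2\le Ch^s\int g^2(X_i,y,z)\bar R_i(dz)$ on $\Omega_h$, and similarly for $A_i$. For $|g|\le M$ we therefore have, on $\Omega_h$,

$$|[A_i,B_i]_i|\le CMh^{2s},\qquad U_i\le Ch^sV_i.\tag{5.2}$$

It remains to control $V$. It involves products $Q_u\otimes R_v$ with $u\ne v$, which need not be absolutely continuous with respect to the law of $(Y,Z)$. The next lemma shows that under (M1) the part not controlled by that law has average mass $O(h^{2s})$.

**Lemma 5.2:** *Assume (D) and (S), and let $g=f_M$ and $1<p\le2$.*

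*(i) Under (M2), $V\le CM^{2-p}$.*

*(ii) If $s\le2$ and $E|f(W)|^p<\infty$, then $V\le C(M^{2-p}+M^2h^s)$.*

*(iii) Under (M1), $V\le C(M^{2-p}+M^2h^{2s})$.*

**Proof of Lemma 5.2:** Put $\Gamma(x,u,v)=\iint g^2(x,y,z)Q_u(dy)R_v(dz)$. Let Av denote the average over a uniformly chosen cell $D$ and independent uniform points $x,u,v$ in $D$. The three parts of the sample are independent and $m\le L$. Hence

$$V\le C\operatorname{Av}\big[\Gamma(x,x,x)+\Gamma(x,u,x)+\Gamma(x,x,v)+\Gamma(x,u,v)\big].\tag{5.3}$$

Since $g^2\le M^{2-p}|f|^p$, part (i) follows.

Now let $s\le2$. Take $u$ and $x$ in a cell $D$, and suppose that $u'=x-(u-x)/2$ lies in $[0,1]^d$. Then $u+2u'=3x$. For every measurable set $S$, condition (S) gives

$$Q_u(S)-3Q_x(S)\le Q_u(S)+2Q_{u'}(S)-3Q_x(S)\le Ch^s.$$

For $s\le1$ this is Hölder continuity, and for $1<s\le2$ the linear Taylor terms cancel. So the positive part $(Q_u-3Q_x)^+$ has mass at most $Ch^s$.

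The requirement on $u'$ is met if $D$ does not touch the boundary of $[0,1]^d$. In any cell, it is met if $x$ lies in the concentric cube $D^\circ$ of side $h/3$. In all cases the mass is at most that of $|Q_u-Q_x|$, which is at most $Ch^{\min(s,1)}$.

Set $e_D=h^{\min(s,1)}$ for cells touching the boundary and $e_D=h^s$ for the others. We have shown, for $Q$ and likewise for $R$, that

$$\text{mass of }(Q_u-3Q_x)^+\le\begin{cases}Ce_D,&u,x\in D,\\ Ch^s,&u\in D,\ x\in D^\circ.\end{cases}\tag{5.4}$$

The proportion of boundary cells is at most $2dh$. Since $s\le2$,

$$\operatorname{Av}e_D\le h^s+2dh^{1+\min(s,1)}\le Ch^s.\tag{5.5}$$

For $x,u,v\in D$ put $Q'=(Q_u-3Q_x)^+$ and $R'=(R_v-3R_x)^+$. Then $0\le Q_u-Q'\le3Q_x$ and $0\le R_v-R'\le3R_x$, so

$$Q_u\otimes R_v\le9\,Q_x\otimes R_x+Q'\otimes R_v+Q_u\otimes R'.\tag{5.6}$$

With (5.4) this gives $\Gamma(x,u,v)\le9\Gamma(x,x,x)+CM^2e_D$. Also $\operatorname{Av}\Gamma(x,x,x)\le LM^{2-p}E|f(W)|^p$. Part (ii) now follows from (5.3) and (5.5).

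For (iii) let $G(u,v)=\iint\min(F,M)^2\,dQ_u\,dR_v$. Then $\Gamma(x,u,v)\le G(u,v)$, and (5.3) gives $V\le C\operatorname{Av}[G(u,u)+G(u,v)]$. Use (5.6) with $x\in D^\circ$, so that $Q'$ and $R'$ have mass at most $Ch^s$. Because $Q'\le Q_u$ and $R'\le R_v$, the last two terms of (5.6) can be compared with the conditional laws at $u$ and at $v$:

$$Q'\otimes R_v\le3\,Q_u\otimes R_u+Q'\otimes(R_v-3R_u)^+,$$

$$Q_u\otimes R'\le3\,Q_v\otimes R_v+(Q_u-3Q_v)^+\otimes R'.$$

By (5.4),

$$G(u,v)\le9G(x,x)+3G(u,u)+3G(v,v)+CM^2h^se_D.$$

Average over $x\in D^\circ$, over $u,v\in D$ and over $D$. The volume of $D^\circ$ is $3^{-d}$ times that of $D$, and $\operatorname{Av}G(u,u)\le LM^{2-p}E[F^p(Y,Z)]$. Together with (5.5) this proves (iii). ∎

**Proof of Theorem 2.1:** Let $g=f_M$ and $r_n=M^{1-p}+M/N$. The choice of $h$ gives

$$h^{-2s}\asymp n^2h^d\asymp N,\qquad h^s/n\le C/N,$$

where the last inequality uses $N\le n^2$. Since $s>d/2$, the quantity $n_h\asymp N/n$ grows like a positive power of $n$, so $P(\Omega_h)\to1$. By Lemma 5.2,

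$$V/N\le C\big(M^{1-p}\cdot M/N+M^2/N^2\big)\le Cr_n^2.$$

Relations (5.1) and (5.2) now give $\mathbb T-\mathbb Lg=O_P(r_n)$. Both moment conditions imply $E|f(W)|^p<\infty$. Therefore

$$E|\Pi f(W)-\Pi g(W)|\le3E|f(W)-g(W)|\le CM^{1-p}.\tag{5.7}$$

This proves (2.1), and (a) follows.

In (b) we have $M/N=o(n^{-1/2})$. With $p^*=p^*(s)$ we also have $M=N^{1/p^*}/\log n$ and $N^{(1-p^*)/p^*}=n^{-1/2}$. Thus $p>p^*$ gives $M^{1-p}=o(n^{-1/2})$. This proves (1.1), and asymptotic normality follows from the central limit theorem.

For the variance estimator, apply Lemma 5.1(iii) with $I=\{i\}$ and use (5.2):

$$E\big[\mathbf 1_{\Omega_h}(T_i-\Pi g(W_i))^2\big]\le C\big(M^2h^{4s}+V(h^s+1/n_h)\big)\le Cnr_n^2\to0.$$

By (5.7),

$$\frac1n\sum_i(\Pi f-\Pi g)^2(W_i)\le\frac1n\Big(\sum_i|\Pi f-\Pi g|(W_i)\Big)^2=O_P(nr_n^2).$$

Hence $n^{-1}\sum_i(T_i-\Pi f(W_i))^2=o_P(1)$. The law of large numbers for $\Pi f$ and $(\Pi f)^2$ completes the proof. ∎

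**Proof of Theorem 2.2:** Fix $l\le J$ and write $M=2^l$, $h=h_l$ and $g=f\mathbf 1_{S_l}$. Markov's inequality gives $\lambda(S_l)\le CM^{-p}$. On $\Omega_h$ we have $\bar Q_i\le C\mu$ and $\bar R_i\le C\nu$. The densities $dA_i/d\mu$ and $dB_i/d\nu$ are therefore bounded by $C$. By (S$_\gamma$), Lemma 5.1(ii) and duality, their $L_\gamma$-norms are at most $Ch^s$. The inequalities of Hölder and Jensen give

$$\beta\le CM\lambda(S_l)^{1-1/\gamma}h^{2s}\le CM^{1-p+p/\gamma}h^{2s},\qquad V\le CM^{2-p}.$$

To bound $U$, let $\rho(x,y)=\nu\{z:(x,y,z)\in S_l\}$. On $\Omega_h$, with $\rho=\rho(X_i,y)$,

$$|[\delta_y,B_i]_i|\le CM\min(\rho,\;h^s\rho^{1-1/\gamma}).$$

Let $t\ge1$. Use the second bound where $\rho\ge th^{\gamma s}$ and the first elsewhere. This gives

$$[\delta_y,B_i]_i^2\le C\big(t^{-2/\gamma}(M\rho)^2+th^{\gamma s}M^2\rho\big).$$

We have $M\rho\le1+2\int|f|\,d\nu$, which is in $L_2(\lambda)$, and $\int\rho\,d\lambda=\lambda(S_l)$. The same argument applies to $A_i$. Hence

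$$U\le C\big(t^{-2/\gamma}+tM^{2-p}h^{\gamma s}\big).\tag{5.8}$$

Each of the four quantities below is, up to constant factors, a geometric sequence in $l$. It is therefore at most a constant times the larger of its endpoint values, whose orders are as follows.

| quantity | $l=0$ | $l=J$ |
|---|---|---|
| $M^{1-p+p/\gamma}h^{2s}$ | $n^{-4s/(4s+d)}$ | $N^{1/p-1}$ |
| $(M^{2-p}/(n^2h^d))^{1/2}$ | $n^{-4s/(4s+d)}$ | $N^{1/p-1}$ |
| $M^{2-p}h^{\gamma s}$ | $n^{-2\gamma s/(4s+d)}$ | $N^{2/p-3/2}$ |
| $1/n_h$ | $n^{-(4s-d)/(4s+d)}$ | $n/N$ |

Recall that $s>d/4$, $\gamma s>d/2$ and $p>p^*(\gamma s)>4/3$. So there is an $\epsilon>0$ such that, uniformly in $l$, the first two quantities are $O(n^{-1/2-\epsilon})$ and the last two are $O(n^{-\epsilon})$.

Take $t=n^{\epsilon/2}$ in (5.8). The right side of (5.1) is then $O(n^{-1/2-\epsilon'})$ for some $\epsilon'>0$, uniformly in $l$. There are $O(\log n)$ levels, and all events $\Omega_{h_l}$ hold simultaneously with probability tending to one. Summing over $l$ gives $\mathbb T=\mathbb Lf_{2^J}+o_P(n^{-1/2})$. Finally $P\le L^3\lambda$, so (5.7) applies and gives

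$$\mathbb Lf-\mathbb Lf_{2^J}=O_P(N^{1/p-1})=o_P(n^{-1/2}).\qquad∎$$

**Proof of Proposition 2.3:** Put $N'=n^{2s/(s+1)}$. Then $h^{-s}\asymp n^2h\asymp M^p\asymp N'$, and $n_h$ grows like a positive power of $n$. Lemma 5.2(ii) gives $V\le CM^2/N'$. By (5.1), (5.2) and (5.7),

$$\mathbb T(f_M,h)-\mathbb Lf=O_P(M/N'+M^{1-p})=O_P\big((N')^{1/p-1}\big).$$

This is $o_P(n^{-1/2})$ because $1-1/p>(s+1)/(4s)$. ∎
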